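# Learning-based event-triggered MPC under bounded disturbances: the minimax number of failed iterations up to logarithmic factors

Claude

*Autonomous unpublished manuscript*

**Abstract**—Event-triggered model predictive control (MPC) of an unknown plant can be learned by an iterative task, in which each failure is followed by a reset and a model update. We determine how many iterations must fail. The unknown part of the dynamics depends on $d$ variables and has a known norm bound for a squared exponential kernel. The state is measured, and the disturbances are arbitrary within a box of known radius $\sigma$. We assume that some event-triggered controller would reach and stay in the terminal set for the true plant if this radius were $\sigma+\epsilon$, with $\epsilon$ known. For a prescribed number of triggers, we show that $(1+\sigma/\epsilon)^{d/2}$ failed iterations suffice, in fixed dimension and up to logarithmic factors. To match the smallest number of triggers among such controllers, the exponent becomes $d/2+1$. For disturbances in a Euclidean ball of $\mathbb R^{n_x}$, both exponents increase by $(n_x-1)/2$. The bounds do not depend on the horizon or the constraints, and need no excitation. All four exponents are optimal in the worst case over tasks, even for randomized learners, when $\sigma/\epsilon$ is large and $\sigma$ is at most the norm bound. Constraints may be violated in failed iterations, and we do not claim computational efficiency.

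## I. Introduction

An event-triggered MPC computes a sequence of inputs and applies it until the state departs too far from its prediction [2]. Only then is a new optimal control problem (OCP) solved. The number of triggers therefore measures the online effort of the controller, and it depends on the quality of the model.

For plants without a known model, Onoue, Hashimoto and Wachi [1] combined Gaussian process (GP) regression, a deterministic error bound and a terminal constraint in an *iterative task*. Whenever the triggering thresholds cannot be computed, the plant is reset and the model is updated. In their simulation, the number of triggers falls from eleven to one within ten iterations. Their feasibility and convergence theorems, however, assume that the error bound has already become small. This leaves three questions. Do the resets ever stop? How many are needed? Can the learned controller use as few triggers as one designed from the true dynamics?

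Sharper error bounds cannot settle these questions. Bounded disturbances need not average out, so the model uncertainty can remain as large as the disturbance forever. A plant can tolerate almost three times the actual disturbance bound while the data never certify any controller (Remark 1).

In this paper, we answer the three questions with a learner that does not certify its controller. Let $\sigma$ bound the disturbance, and suppose that the task is solvable for the true plant under the bound $\sigma+\epsilon$. Put $\kappa=1+\sigma/\epsilon$. For unknown dynamics of $d$ variables in a squared exponential (SE) kernel ball, and $n_x$ states, the worst-case number of failed iterations is as follows. Logarithmic factors and dimension-dependent constants are omitted.

| | Disturbances in a box | Disturbances in a ball |
|---|---|---|
| Prescribed number of triggers | $\kappa^{d/2}$ | $\kappa^{(d+n_x-1)/2}$ |
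| Smallest number feasible at $\sigma+\epsilon$ | $\kappa^{d/2+1}$ | $\kappa^{(d+n_x+1)/2}$ |

The contributions are the following.

1. We give a learning algorithm that attains these bounds for every task and every admissible disturbance sequence (Theorem 1). It stores one sample per failure. It requires the solution of robust control problems for known models.
2. We show that no learner does better on all tasks, provided that $\kappa$ is large and $\sigma$ is at most the norm bound (Theorem 2). The two theorems also match between the rows of the table: if the best number of triggers is one of $L$ given values, the first row is multiplied by $\min\{L,\kappa\}$.

The main technical step bounds the number of polynomial models that can each be refuted by a sample consistent with all the others (Lemma 2). The exponent in this bound depends on the number of variables, and not on the number of coefficients.

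*Related works*: Deterministic error bounds for kernel regression are developed in [3]–[5], and event-triggered collection of GP data in [6]. Under stochastic noise, regret bounds are given in [7] and finite-time safe exploration in [8]. The latter guarantees safety during learning, which we do not. It assumes conditionally sub-Gaussian noise, and its tolerance is bounded below by a multiple of the noise bound. Kernel bandits with a bounded deterministic error are studied in [9], [10], where the guarantees contain that error multiplied by an amplification factor. Here the disturbance is adversarial, and $(\sigma+\epsilon)/\sigma$ may be arbitrarily close to one.

The closest control result is that of Ho, Le, Doyle and Yue [11]; see also [12] for an exact minimax analysis of a scalar parametric plant. In [11], finitely many mistakes are guaranteed if a robust controller is available for *every* model in the uncertainty set. The bound is linear in the inverse margin for convex consistent sets in finite dimension, and involves a packing number in general. We assume feasibility only for the true plant. The feasible models need not form a convex set, and the packing number of a kernel ball grows faster than every power of $1/\epsilon$. Choosing the most favorable unfalsified model and updating it with a dead zone is a classical idea [13]; see also [14].

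Several tools are borrowed. Bounding mistakes by a combinatorial dimension times the logarithm of the number of models is known from equivalence-query learning [15], [16]. Lemmas 2 and 3 concern bounded-noise versions of the star number [17] and the eluder dimension [18], and Lemma 3 uses the standard potential argument for the latter. Barvinok [19] obtains square-root exponents in polytope approximation from Chebyshev polynomials and a dimension count. Entrywise polynomials are used for rank bounds in [20], and hidden bumps for kernel lower bounds in [21]. We combine these devices with the familiar trick of taking products to remove a lossy factor.

*Notation*: $\mathbb N_{a:b}$ is the set of integers from $a$ to $b$, $e_1$ is the first coordinate vector, and $\|v\|_P^2=v^\top Pv$. Logarithms are natural. The positive constants $c,C$ may change from line to line. They depend only on $d$, $n_x$ and the length-scale matrix $\Lambda$.

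## II. Preliminaries

### A. Squared exponential kernel

For a positive diagonal matrix $\Lambda\in\mathbb R^{d\times d}$, $d\ge1$, let
$$\mathsf k(z,z')=\exp\big(-\tfrac12\|z-z'\|_{\Lambda^{-1}}^2\big).$$
Let $\mathcal H_{\mathsf k}$ be its reproducing kernel Hilbert space, with norm $\|\cdot\|_{\mathsf k}$. Each function $\mathsf k(\cdot,z')$ has norm one. Every $h\in\mathcal H_{\mathsf k}$ can be written as $h(z)=\mathbb E[a(\omega)e^{\mathrm i\omega^\top z}]$, where $\omega$ is centered Gaussian with covariance $\Lambda^{-1}$ and $\mathbb E|a(\omega)|^2=\|h\|_{\mathsf k}^2$ [22, Ch. 10]. The Cauchy–Schwarz inequality and $(2m-1)!!\le2^mm!$ then bound the directional derivatives:
$$|\partial_v^mh(z)|\le\|h\|_{\mathsf k}\,\|v\|_{\Lambda^{-1}}^m\sqrt{2^mm!},\qquad m\ge0.\tag{1}$$

### B. Chebyshev polynomials

The Chebyshev polynomial $T_n$ has degree $n$, is even or odd, and satisfies $|T_n|\le1$ on $[-1,1]$. For $v\ge1$,
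$$2T_n(v)=(v+\sqrt{v^2-1})^n+(v-\sqrt{v^2-1})^n.$$
Consequently $|T_n(v)|\le(2|v|)^n$ for $|v|\ge1$, and
$$T_n(v)\ge\tfrac12e^{n\sqrt\xi/2}\qquad\text{for }v\ge1+\xi,\ \xi\in(0,1].\tag{2}$$

## III. Problem formulation

### A. System description

The plant is
$$x(t+1)=f_0(x(t),u(t))+f(z(t))+w(t),\qquad z(t)=\zeta(x(t),u(t)),\tag{3}$$
with measured state $x(t)\in\mathbb R^{n_x}$, input $u(t)\in\mathcal U$ and disturbance $\|w(t)\|\le\sigma$. Throughout, $\|\cdot\|$ is either the maximum norm (the *box case*) or the Euclidean norm (the *ball case*). We are given a constraint set $\mathcal X$, an initial set $\mathcal X_{\rm init}\subseteq\mathcal X$ and a terminal set $\mathcal X_f\subseteq\mathcal X$.

The nominal model $f_0$ and the regressor $\zeta:\mathcal X\times\mathcal U\to\mathcal Z=[-1,1]^d$ are known, and no regularity is required of them. Taking $f_0=0$ and $z=(x,u)$ gives a plant of the form studied in [1], restricted to a compact domain. The function $f$ is unknown. Each step reveals a sample $(z(t),y(t))$, where
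$$y(t)=x(t+1)-f_0(x(t),u(t))=f(z(t))+w(t).$$

**Assumption 1.** Every component of $f$ lies in $\mathcal H_{\mathsf k}$ and has norm at most $b$. □

### B. Event-triggered controllers

**Definition 1.** An *event-triggered controller* with maximal horizon $\bar H$ acts at triggering times $0=t_0<t_1<\cdots$. At $t_k$ it uses the times $t_0,\dots,t_k$ and the states measured at those times to choose a horizon $H_k\in\mathbb N_{1:\bar H}$, inputs $u(j|t_k)\in\mathcal U$ and sets $\mathcal E(j|t_k)\subseteq\mathbb R^{n_x}$. It applies $u(t_k+j)=u(j|t_k)$ until
$$t_{k+1}=t_k+\min\{j\ge1:\ j=H_k\ \text{ or }\ x(t_k+j)\notin\mathcal E(j|t_k)\}.\qquad\square$$

In [1], the inputs solve an OCP and the sets $\mathcal E(j|t_k)$ are defined by kernel-metric thresholds around the predicted states. As in the dual-mode scheme used there, we do not count control updates inside $\mathcal X_f$.

**Definition 2.** A run has a *violation with budget $K$* if it leaves $\mathcal X$, leaves $\mathcal X_f$ after entering it, or has more than $K$ triggering times with $x(t_k)\notin\mathcal X_f$. A model $g:\mathcal Z\to\mathbb R^{n_x}$ is *$(K,r)$-feasible* if some event-triggered controller avoids all such violations for (3) with $g$ in place of $f$, from every initial state in $\mathcal X_{\rm init}$ and for all disturbances of norm at most $r$. □

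A run without a violation enters $\mathcal X_f$ within $K\bar H$ steps and remains there. Let $\mathcal K$ be a given set of $L$ positive integers, the admissible budgets, and let $\epsilon>0$.

**Assumption 2.** The true $f$ is $(K,\sigma+\epsilon)$-feasible for some $K\in\mathcal K$. □

We denote the smallest such $K$ by $K^\star$. If $L=1$, the budget is prescribed. If $\mathcal K=\mathbb N_{1:L}$, then $K^\star$ is the smallest budget that can be met, with margin $\epsilon$, by a designer who knows $f$.

### C. Goal of this paper

A *task* consists of $f_0,\zeta,\mathcal X,\mathcal U,\mathcal X_{\rm init},\mathcal X_f,\bar H$ and $\mathcal K$. The learner knows the task and $\mathsf k,b,\sigma,\epsilon$. It is not told $f$ or $K^\star$.

In each iteration, the learner runs an event-triggered controller whose decisions may also use all recorded samples and random draws. An *environment* chooses the initial state in $\mathcal X_{\rm init}$ and the disturbances, knowing $f$, the past and the current input. An iteration ends at a violation with budget $\max\mathcal K$, or when the learner resets it. The environment may also end it while the state is in $\mathcal X_f$. Otherwise it continues forever.

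An iteration *fails* if it has a violation with budget $K^\star$ or is reset by the learner. Our goal is to minimize the total number of failed iterations over an unlimited period of operation. The results are expressed through
$$\kappa=1+\frac\sigma\epsilon,\qquad\Gamma=\log\Big(e+\frac{b+\sigma}\epsilon\Big),\qquad\bar d=\begin{cases}d&\text{(box case)},\\ d+n_x-1&\text{(ball case)}.\end{cases}$$

**Remark 1.** Suppose that $\epsilon<2\sigma$ and $b\ge\sigma+\epsilon$. Consider the scalar plant $x(t+1)=f(u(t))+w(t)$ with $\mathcal U=\mathcal Z$, $\mathcal X_f=[0,\infty)$ and $f=(\sigma+\epsilon)\mathsf k(\cdot,0)$. The input $u=0$ shows that Assumption 2 holds. Under the disturbance $w=-\sigma\mathsf k(u,0)$, all samples are also explained by $f'=(\epsilon-\sigma)\mathsf k(\cdot,0)$. Since $f'<\sigma$ everywhere, no input keeps the plant $f'$ in $\mathcal X_f$ for all admissible disturbances. Hence a method that waits for a controller valid for all plants consistent with the data may wait forever. □

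## IV. Event-triggered MPC strategy

### A. Learning dynamics with unfalsified models

We first replace the kernel ball by finitely many polynomial models.

**Lemma 1.** There are an integer $1\le p\le C\Gamma$ and a finite set $\mathcal G$ of models, with $\log|\mathcal G|\le C\Gamma^{d+1}$, that have the following properties. The components of every $g\in\mathcal G$ are polynomials of degree at most $p$, bounded by $b+\epsilon$ on $\mathcal Z$. For every $f$ satisfying Assumption 1, some $g^\star\in\mathcal G$ satisfies $\|f(z)-g^\star(z)\|\le\epsilon/4$ on $\mathcal Z$. □

The proof is in Appendix A. Define
$$s=\sigma+\epsilon/4,\qquad\rho=\sigma+3\epsilon/4.$$
A sample $(z,y)$ *falsifies* $g$ if $\|g(z)-y\|>s$. For a dataset $\mathcal D$ and a budget $K$, let $\mathcal V_K(\mathcal D)$ be the set of $(K,\rho)$-feasible models in $\mathcal G$ that are not falsified by any sample in $\mathcal D$.

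### B. Optimal control problem

The learner takes the smallest budget that some unfalsified model can meet. Among those models, it prefers one whose failure would rule out many others.

**Definition 3.** For $g\in\mathcal V\subseteq\mathcal G$, the *depth* of $g$ in $\mathcal V$ is
$$\operatorname{dep}(g;\mathcal V)=\min_{(z,y):\ \|g(z)-y\|>\rho}\frac{|\{g'\in\mathcal V:\ (z,y)\text{ falsifies }g'\}|}{|\mathcal V|},$$
where $(z,y)$ ranges over $\mathcal Z\times\mathbb R^{n_x}$. □

The design problem is
$$K=\min\{K'\in\mathcal K:\mathcal V_{K'}(\mathcal D)\ne\varnothing\},\qquad g\in\operatorname*{arg\,max}_{g'\in\mathcal V_K(\mathcal D)}\operatorname{dep}(g';\mathcal V_K(\mathcal D)).\tag{4}$$

### C. Event-triggered condition for learning

In addition to the triggering condition of the controller, the sensor checks
$$\|g(z(t))-y(t)\|>\rho.\tag{5}$$
A sample is stored, and the model is changed, only when (5) holds.

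### D. Proposed algorithm

**Algorithm 1.** Set $\mathcal D=\varnothing$ and repeat the following steps.

*[Update phase]*

1. Solve (4) for $K$ and $g$.
2. Choose a controller $\pi$ that shows $g$ to be $(K,\rho)$-feasible.

*[Execution phase]*

3. Run $\pi$, iteration after iteration, until (5) holds.
4. Add the sample that satisfies (5) to $\mathcal D$ and reset.

**Remark 2.** The update phase involves robust control problems for known models only. We do not bound the cost of solving them, and $\mathcal G$ has quasi-polynomial size in $1/\epsilon$. The analysis in Section V is unchanged if Definition 2 is restricted to any fixed class of controllers, for example those built from an OCP and triggering thresholds. Assumption 2 and $K^\star$ then refer to that class. □

## V. Analysis

We first show that a model of large depth always exists, and then bound the number of failures.

Both arguments reduce to scalar models in the same way. Put $\eta=1/(4\kappa)$. There is a set $\mathcal N\subset\mathbb R^{n_x}$ with $|\mathcal N|\le C\kappa^{(\bar d-d)/2}$ such that, for all $v\in\mathbb R^{n_x}$,
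$$\max_{\nu\in\mathcal N}|\nu^\top v|\le\|v\|,\qquad\max_{\nu\in\mathcal N}\nu^\top v\ge(1-\eta)\|v\|.$$
In the box case, take the coordinate vectors and their negatives. In the ball case, take a $\sqrt{2\eta}$-net of the unit sphere. Since $\eta s\le\eta\rho\le\epsilon/4$, we have $(1-\eta)\rho\ge(1+\eta)s$. Thus
$$\begin{aligned}\|v\|\le s&\ \Longrightarrow\ |\nu^\top v|/s\le1\ \text{ for all }\nu\in\mathcal N,\\ \|v\|>\rho&\ \Longrightarrow\ \nu^\top v/s\ge1+\eta\ \text{ for some }\nu\in\mathcal N.\end{aligned}\tag{6}$$

### A. Existence of deep models

**Lemma 2.** Let $p\ge1$ and $\eta\in(0,1]$. Let $h_0,\dots,h_N$ be real polynomials of degree at most $p$ on $\mathbb R^d$. Suppose that the points $(z_j,y_j)\in\mathbb R^{d+1}$, $j\in\mathbb N_{1:N}$, satisfy
$$h_j(z_j)-y_j\ge1+\eta,\qquad|h_i(z_j)-y_j|\le1\quad(i\in\mathbb N_{0:N},\ i\ne j).$$
Then $N\le Cp^d\eta^{-d/2}\log^{3d/2}(ep/\eta)$. □

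The proof is in Appendix B. The lemma imposes no condition on the location of the samples or on the size of the polynomials between them. This is why no excitation is needed.

Call a subset $\{g_1,\dots,g_n\}$ of $\mathcal G$ a *star* if there are samples $(z_j,y_j)$ with $\|g_j(z_j)-y_j\|>\rho$ and $\|g_i(z_j)-y_j\|\le s$ for $i\ne j$. Let $S$ be the largest size of a star.

**Proposition 1.** We have $S\le C\kappa^{\bar d/2}\Gamma^{5d/2}$. Moreover, in every nonempty $\mathcal V\subseteq\mathcal G$, more than half of the models have depth at least $1/(4S)$. □

*Proof.* Given a star, use (6) to assign to each index $j$ a direction $\nu$ with $\nu^\top(g_j(z_j)-y_j)/s\ge1+\eta$. Fix $\nu$ and consider the indices assigned to it. Apply Lemma 2 to the polynomials $\nu^\top g_i/s$ and the points $(z_j,\nu^\top y_j/s)$, using one of the polynomials as $h_0$ and discarding its point. Since $p\le C\Gamma$ and $\log\kappa\le\Gamma$, there are at most $C\kappa^{d/2}\Gamma^{5d/2}$ such indices. Summing over $\mathcal N$ gives the bound on $S$.

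Let $\mathcal V'$ be the set of models of depth less than $1/(4S)$, and suppose that it is nonempty. For each $g\in\mathcal V'$, fix a sample attaining the minimum in Definition 3. This sample falsifies $g$ and fewer than $|\mathcal V|/(4S)-1$ other models of $\mathcal V$. Join two distinct members of $\mathcal V'$ if the sample of one falsifies the other. The average degree $\Delta$ of this graph satisfies $\Delta+1<|\mathcal V|/(2S)$.

By Turán's theorem, a graph with $n$ vertices and average degree $\Delta$ has an independent set of size at least $n/(\Delta+1)$. Here every independent set is a star. Hence $S>2S|\mathcal V'|/|\mathcal V|$, which gives $|\mathcal V'|<|\mathcal V|/2$. ∎

Since $\mathcal V$ is arbitrary, Proposition 1 applies however the task shapes the set of feasible models.

### B. Convergence analysis

When there are many budgets, we use a sequential counterpart of Lemma 2.

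**Lemma 3.** Let $p,Q\ge1$ and $\eta\in(0,1]$. Let $h_1,\dots,h_N$ be real polynomials of degree at most $p$ on $\mathbb R^d$. Suppose that the points $(z_j,y_j)$ satisfy $|h_i(z_j)-y_j|\le Q$ for all $i,j$, and
$$h_j(z_j)-y_j\ge1+\eta,\qquad|h_i(z_j)-y_j|\le1\quad(j<i).$$
Then $N\le Cp^d\eta^{-d/2-1}\log^{d+3}(epQ/\eta)$. □

The proof is in Appendix C. We can now state the first main result.

**Theorem 1.** Let Assumptions 1 and 2 hold. For every task and every environment, problem (4) in Algorithm 1 always has a solution, and this solution has $K\le K^\star$. The number $M$ of failed iterations equals the number of stored samples, and
$$M\le C\,\kappa^{\bar d/2}\min\{L,\kappa\}\,\Gamma^{4d+1}.\tag{7}$$
If $g$ in (4) is instead an arbitrary element of $\mathcal V_K(\mathcal D)$, then $M\le C\kappa^{\bar d/2+1}\Gamma^{2d+3}$. □

*Proof.* *Feasibility.* Every observed sample satisfies $\|g^\star(z)-y\|\le\sigma+\epsilon/4=s$, so $g^\star$ is never falsified. A run of $g^\star$ with disturbances of norm at most $\rho$ is a run of $f$ with disturbances of norm at most $\sigma+\epsilon$. Thus $g^\star$ is $(K^\star,\rho)$-feasible. It follows that $g^\star\in\mathcal V_{K^\star}(\mathcal D)$ at all times, and hence $K\le K^\star$.

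*Failures.* Until (5) holds, the observed run is a run of $g$ under $\pi$ with disturbances of norm at most $\rho$. It therefore has no violation with budget $K$, and none with a larger budget. So an iteration fails exactly when (5) occurs in it, and one sample is then stored.

*First bound.* Fix $K\in\mathcal K$. By Proposition 1, every failure while $K$ is selected removes at least the fraction $1/(4S)$ of $\mathcal V_K(\mathcal D)$. This set never grows, and it is nonempty whenever $K$ is selected. If $n$ such failures occur, then $|\mathcal G|(1-1/(4S))^{n-1}\ge1$. Hence
$$M\le L(1+4S\log|\mathcal G|)\le CL\kappa^{\bar d/2}\Gamma^{7d/2+1}.\tag{8}$$

*Second bound.* Let $g_j$ be the model and $(z_j,y_j)$ the stored sample at the $j$-th failure. Under any selection rule, $\|g_j(z_j)-y_j\|>\rho$ and $\|g_i(z_j)-y_j\|\le s$ for $j<i$. Also, for all $i,j$,
$$\|g_i(z_j)-y_j\|/s\le Q:=4\big(\sqrt{n_x}(2b+\epsilon)+\sigma\big)/\epsilon.$$
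Take any finite initial part of this sequence, split it by the directions in (6), and apply Lemma 3 to each subsequence. Since $\log(epQ/\eta)\le C\Gamma$,
$$M\le|\mathcal N|\cdot C\kappa^{d/2+1}\Gamma^{2d+3}\le C\kappa^{\bar d/2+1}\Gamma^{2d+3}.\tag{9}$$
The exponents of $\Gamma$ in (8) and (9) are at most $4d+1$, which proves (7). ∎

Physical resets are unnecessary when the task can be restarted from every state.

**Corollary 1.** Let Assumptions 1 and 2 hold with $\mathcal X_{\rm init}=\mathcal X$, and suppose that the true plant cannot leave $\mathcal X$. Run Algorithm 1 on a single infinite trajectory, restarting from the current state at each reset. Then at most $K^\star(M+1)$ triggers and at most $\bar HK^\star(M+1)$ time steps occur outside $\mathcal X_f$, with $M$ as in (7). In particular, the state eventually remains in $\mathcal X_f$. □

*Proof.* The restarts divide the trajectory into $M+1$ segments, where the state at a restart belongs to the new segment. No segment has a violation with budget $K^\star$. Each therefore contains at most $K^\star$ triggers and $\bar HK^\star$ steps outside $\mathcal X_f$. ∎

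## VI. Lower bounds via hidden kernel functions

### A. Matching lower bound

**Theorem 2.** There is $c>0$ with the following property. Let $\epsilon\le c\sigma$, $\sigma\le b$ and $L,\bar H\ge1$. In both the box case and the ball case, there is a task with a single initial state and $\mathcal K=\mathbb N_{1:L}$ such that every learner, possibly randomized, has
$$\mathbb E[\text{number of failed iterations}]\ge c\,\kappa^{\bar d/2}\min\{L,\kappa\}$$
for some $f$ satisfying Assumptions 1 and 2 and some environment. □

The task offers routes of increasing length. A shorter route needs fewer triggers but has a narrower entrance. The learner must search separately for an input that passes each entrance.

*Proof.* Put $\delta=\epsilon/\sigma$. We may assume that $\delta\le1/16$. Define
$$L'=\min\{L,\lfloor1/(8\delta)\rfloor\},\qquad a_\ell=\sigma/2-2\ell\epsilon\in[\sigma/4,\sigma/2]\quad(\ell\in\mathbb N_{1:L'}).$$

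*Candidate plants.* A grid of spacing $C\sqrt\delta$ gives $N_1\ge c\delta^{-d/2}$ points $z_j\in\mathcal Z$ whose cells
$$\mathcal Z_j=\{z:\mathsf k(z,z_j)>1-8\delta\}\tag{10}$$
are disjoint. In the box case, let $\mathcal N_0=\{e_1\}$. In the ball case, let $\mathcal N_0$ be a maximal set of unit vectors with pairwise distances at least $6\sqrt\delta$. Then $N=N_1|\mathcal N_0|\ge c\delta^{-\bar d/2}$, and $N\ge2$ for small $\delta$. The $N$ *candidates of level $\ell$* are
$$f_{\ell,j,\nu}(z)=a_\ell\,\mathsf k(z,z_j)\,\nu,\qquad j\in\mathbb N_{1:N_1},\ \nu\in\mathcal N_0.$$
They satisfy Assumption 1.

*The task.* Let
$$\mathcal B=\{y:\|y\|\le2\sigma\},\qquad\mathcal B_{\ell,\nu}=\{y\in\mathcal B:\nu^\top y\ge a_\ell-\sigma-\epsilon\}.$$
Choose points $x_{\rm init}$, $o_r$ for $r\in\mathbb N_{0:(L'-1)\bar H}$, and $o_{\ell,\nu}$ for $\ell\in\mathbb N_{1:L'}$ and $\nu\in\mathcal N_0$, with all pairwise distances greater than $4\sigma$. Let $\mathcal X_r$ be the union of $o_r+\mathcal B$ and of all sets $o_{\ell,\nu}+\mathcal B_{\ell,\nu}$ with $(\ell-1)\bar H=r$. Put
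$$\mathcal X=\{x_{\rm init}\}\cup\bigcup_r\mathcal X_r,\qquad\mathcal X_{\rm init}=\{x_{\rm init}\},\qquad\mathcal X_f=\mathcal X_0.$$
An input is a triple $u=(z,\ell',\nu')\in\mathcal Z\times\mathbb N_{1:L'}\times\mathcal N_0$, and $\zeta(x,u)=z$. Set $f_0(x_{\rm init},u)=o_{\ell',\nu'}$, and $f_0(x,u)=o_{\max\{r-1,0\}}$ for $x\in\mathcal X_r$.

For any candidate and any disturbance of norm at most $\sigma+\epsilon$, we have $y(t)\in\mathcal B$. So the first step decides the outcome. If $y(0)\notin\mathcal B_{\ell',\nu'}$, the state leaves $\mathcal X$. Otherwise it enters $\mathcal X_f$ at time $1+(\ell'-1)\bar H$ and remains there, for which $\ell'$ triggers are necessary and sufficient. The input $(z_j,\ell,\nu)$ shows that $f_{\ell,j,\nu}$ satisfies Assumption 2 with $K^\star\le\ell$.

*Scripted responses.* We define responses $y$ that do not depend on the plant. The script has phases $\ell=1,\dots,L'$. In phase $\ell$, an iteration whose first input $(z,\ell',\nu')$ has $\ell'\le\ell$ is called a *probe*. That input is answered by
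$$y=-\beta_\ell\nu',\qquad\beta_\ell=\sigma+2\epsilon-a_\ell\in[\sigma/2,\sigma].$$
Since $-\beta_\ell<a_{\ell'}-\sigma-\epsilon$, every probe leaves $\mathcal X$. All other inputs are answered by $y=0$, and an iteration is ended as soon as it reaches $\mathcal X_f$. Each phase ends after $N-1$ probes.

Call a response $y$ at $z$ *compatible* with a candidate $f$ if $\|f(z)-y\|\le\sigma$. The response $0$ is compatible with every candidate. The response to a probe in phase $\ell$ is compatible with all candidates of higher level, because $a_{\ell+1}+\beta_\ell=\sigma$.

This response is also compatible with all but at most one candidate $f_{\ell,j,\nu}$ of level $\ell$. Indeed, if $z\notin\mathcal Z_j$, then
$$\|f_{\ell,j,\nu}(z)-y\|\le(1-8\delta)a_\ell+\beta_\ell\le\sigma.$$
If $\nu\ne\nu'$, which occurs only in the ball case, then
$$\|a_\ell\nu+\beta_\ell\nu'\|^2=(\sigma+2\epsilon)^2-a_\ell\beta_\ell\|\nu-\nu'\|^2\le\sigma^2\big((1+2\delta)^2-\tfrac92\delta\big)\le\sigma^2.$$
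The vector $f_{\ell,j,\nu}(z)-y$ is a convex combination of $a_\ell\nu+\beta_\ell\nu'$ and $\beta_\ell\nu'$, so its norm is again at most $\sigma$.

For each candidate, let the environment follow the script until the script ends or a response would be incompatible, and use $w=0$ from then on. This environment is admissible. With the same random draws of the learner, the actual and scripted runs agree up to that moment.

*Counting failures.* Suppose first that, with positive probability, some phase $\ell$ of the scripted run never ends. That phase contains fewer than $N$ probes, so some candidate of level $\ell$ is compatible with the whole run. As there are finitely many candidates, one fixed candidate has this property with positive probability. For this plant, each of the infinitely many iterations of phase $\ell$ fails: it is a probe, it is reset, or it uses more than $\ell\ge K^\star$ triggers. The expected number of failures is then infinite.

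Otherwise all phases end almost surely. Draw a candidate of level $L'$ uniformly, independently of the learner. All probes of the first $L'-1$ phases occur and fail in the actual run. The $i$-th probe of the last phase occurs and receives its scripted response with probability at least $1-i/N$. The expected number of failures is therefore at least
$$(L'-1)(N-1)+\sum_{i=1}^{N-1}\Big(1-\frac iN\Big)=\Big(L'-\frac12\Big)(N-1)\ge\frac{L'N}4.$$
Some candidate attains this average, and $L'N\ge c\kappa^{\bar d/2}\min\{L,\kappa\}$. ∎

### B. Dependence on the state dimension

In Theorem 2, the regressor is part of the input. The next result shows that state coordinates contribute to the exponent as well, provided that the margin is not too small.

**Proposition 2.** Consider the box case with $n_x,n_u\ge1$, $d=n_x+n_u$ and $z=(x,u)$. Let $\mathcal X=[-1,1]^{n_x}$, $\mathcal U=[-1,1]^{n_u}$, $\mathcal X_{\rm init}=\{0\}$, $\bar H=1$ and $\mathcal K=\{n_x+1\}$. There are $f_0$, $\mathcal X_f$ and constants $c,C$ with the following property. If $C\sigma^3\le\epsilon\le c\sigma$ and $2\sigma\le b$, then every learner has at least $c\kappa^{d/2}$ expected failures for some $f$ satisfying Assumptions 1 and 2 and some environment. □

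*Proof.* By the choice of constants, we may assume that $\delta=\epsilon/\sigma\le1/16$ and $3n_x\sigma<1/4$. Let $\mathcal X_f=\{x\in\mathcal X:x_1\ge1/2\}$ and
$$f_0(x,u)=\begin{cases}\frac34e_1,&x\in\mathcal X_f,\\ \frac12e_1,&x\notin\mathcal X_f,\ u_1\ge0,\\ (u_1,x_1,\dots,x_{n_x-1}),&x\notin\mathcal X_f,\ u_1<0.\end{cases}$$
Choose $N_1\ge c\delta^{-d/2}$ points $z_j\in[-\frac34,-\frac14]^{n_x}\times[\frac14,\frac34]^{n_u}$ with disjoint cells (10). The candidates are $f^{(j)}=(\sigma+2\epsilon)\mathsf k(\cdot,z_j)e_1$, and they satisfy Assumption 1.

To check Assumption 2, write $z_j=(\bar x,\bar u)$ and allow disturbances of norm up to $\sigma+\epsilon$. Then $\|y(t)\|\le3\sigma$. Apply $u_1=\bar x_{n_x},\dots,\bar x_1$ in turn. The state remains in $\mathcal X\setminus\mathcal X_f$ and arrives within $3n_x\sigma$ of $\bar x$. Now apply $\bar u$. At this step $\mathsf k(z,z_j)\ge1-C'\sigma^2$ for a constant $C'$, so the first component of $f^{(j)}(z)$ is at least $\sigma+2\epsilon-2C'\sigma^3\ge\sigma+\epsilon$. The state thus enters $\mathcal X_f$ after $n_x+1$ triggers, and it remains there because $3\sigma<1/4$.

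Let the script answer $y=-\epsilon e_1$ at every step. Then $x_1<1/2$ throughout, so every iteration fails within $n_x+1$ steps. This response is compatible with $f^{(j)}$ outside $\mathcal Z_j$, since $(1+2\delta)(1-8\delta)+\delta\le1$. The first $\lfloor N_1/(2n_x+2)\rfloor$ scripted iterations visit at most half of the cells. For uniformly random $j$, all of them therefore occur and fail with probability at least $1/2$. ∎

## VII. Conclusion

We determined, in fixed dimension and up to logarithmic factors, the worst-case number of failed iterations in learning an event-triggered controller for SE kernel dynamics under bounded disturbances. Any known positive robustness margin of the true plant makes this number finite, even when the data never certify a controller. The exponent of $\sigma/\epsilon$ is set by the number of variables of the unknown function, the shape of the disturbance set, and whether the attainable number of triggers is known. The exact logarithmic factors, an efficient implementation of (4), and kernels of finite smoothness are not addressed here.

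## Appendix

### A. Proof of Lemma 1

Let $\tau=\epsilon/(8\sqrt{n_x})$ and $R^2=\operatorname{tr}\Lambda^{-1}$, so that $\|z\|_{\Lambda^{-1}}\le R$ on $\mathcal Z$. By (1), a function of norm at most $b$ differs on $\mathcal Z$ from its Taylor polynomial of degree $m-1$ at the origin by at most
$$b(\sqrt2R)^m/\sqrt{m!}\le b\exp(e^2R^2-m).$$
Here we used $(2e^2R^2)^m/m!\le\exp(2e^2R^2)$. The degree $p=\lceil e^2R^2+\log(1+b/\tau)\rceil\le C\Gamma$ therefore gives an error of at most $\tau$.

The polynomials of degree at most $p$ that are bounded by $b+\tau$ on $\mathcal Z$ form a ball in a normed space of dimension at most $(p+1)^d$. By comparison of volumes, this ball contains a $\tau$-net of size at most $(3+2b/\tau)^{(p+1)^d}$. Let $\mathcal G$ be the product of $n_x$ copies of the net. Then $\log|\mathcal G|\le C\Gamma^{d+1}$, and the approximation error is at most $2\tau\sqrt{n_x}=\epsilon/4$ in either norm. ∎

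### B. Proof of Lemma 2

Assume that $N\ge1$. For $j\ge1$, replace $h_j$ by a convex combination of $h_j$ and $h_0$ for which $h_j(z_j)-y_j=1+\eta$. This is possible because $h_0(z_j)-y_j\le1$. The inequalities at the other points are preserved by convexity.

Put $m=\lceil\log(eN/\eta)\rceil$. For multi-indices $I,J\in(\mathbb N_{1:N})^m$, define
$$A_{IJ}=\frac1m\sum_{l=1}^m\big(h_{i_l}(z_{j_l})-y_{j_l}\big).$$
Then $A_{II}=1+\eta$. If $I\ne J$, all summands lie in $[-1,1+\eta]$ and at least one lies in $[-1,1]$. With $a=1+\eta-\eta/m\in[1,2]$, we obtain
$$|A_{IJ}|/a\le1\quad(I\ne J),\qquad A_{II}/a\ge1+\eta/(2m).$$
Let $n=\lceil2\sqrt{2m/\eta}\,\log(2N^m)\rceil$. By (2), the matrix $[T_n(A_{IJ}/a)]$ has diagonal entries at least $N^m$. Its other entries have modulus at most one. It is thus strictly diagonally dominant and has rank $N^m$.

On the other hand, row $I$ consists of the values of the polynomial
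$$P_I(Z_1,\dots,Z_m,Y)=T_n\Big(\frac1a\Big(\frac1m\sum_{l=1}^mh_{i_l}(Z_l)-Y\Big)\Big)$$
at the points $(z_{j_1},\dots,z_{j_m},\frac1m\sum_ly_{j_l})$. This polynomial has total degree at most $np$ in the $md$ coordinates of $Z_1,\dots,Z_m$, and degree at most $n$ in the single variable $Y$. The rank is at most the dimension of the space of such polynomials, so
$$N^m\le(n+1)\binom{np+md}{md}.$$
Using $\binom{u}{v}\le(eu/v)^v$ and taking $m$-th roots gives
$$N\le(n+1)^{1/m}\Big(e+\frac{enp}{md}\Big)^d.\tag{11}$$
This is the purpose of the product: the $m$ outputs share one variable $Y$, whose contribution $n+1$ enters only through its $m$-th root.

Since $\log(2N^m)\le m^2$, we have $n\le4m^{5/2}\eta^{-1/2}$. Since also $1/\eta\le e^m$, we have $(n+1)^{1/m}\le C$. Hence (11) gives
$$N\le Cp^d\eta^{-d/2}m^{3d/2}.$$
Taking logarithms and using the definition of $m$ yields $m\le C\log(ep/\eta)+\frac{3d}2\log m$. Therefore $m\le C\log(ep/\eta)$, which proves the lemma. ∎

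### C. Proof of Lemma 3

Let $n=\lceil2\eta^{-1/2}\log(2N)\rceil$, $A_{ij}=T_n(h_i(z_j)-y_j)$ and $P=(2Q)^n$. By Section II-B,
$$A_{ii}\ge N,\qquad|A_{ij}|\le1\ \ (j<i),\qquad|A_{ij}|\le P\ \ \text{for all }i,j.$$
Each row consists of the values of a polynomial of degree at most $np$ in $z$ and at most $n$ in $y$. The rank $q$ of $A$ thus satisfies $q\le\min\{N,(n+1)(np+1)^d\}$.

Choose $q$ columns that span the largest $q$-dimensional volume. By Cramer's rule, every column is a combination of these with coefficients in $[-1,1]$. Hence $A_{ij}=a_i^\top v_j$ with $a_i,v_j\in\mathbb R^q$, $\|a_i\|_\infty\le P$ and $\|v_j\|_\infty\le1$. Define
$$V_i=\frac1{qP^2}I_q+\sum_{j<i}v_jv_j^\top.$$
For $i\le N$ we have $a_i^\top V_ia_i\le1+(i-1)\le N$. The Cauchy–Schwarz inequality gives
$$N^2\le A_{ii}^2\le N\,v_i^\top V_i^{-1}v_i.$$
Consequently $\det V_{i+1}=(1+v_i^\top V_i^{-1}v_i)\det V_i\ge2\det V_i$. The arithmetic–geometric mean inequality for the eigenvalues of $V_{N+1}$ now gives
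$$2^N\le\frac{\det V_{N+1}}{\det V_1}\le(1+NqP^2)^q\le(1+N^2P^2)^q.$$
As $\log(2N)\le n$, it follows that
$$N\le Cqn\log(2Q)\le Cp^d\eta^{-d/2-1}\log^{d+2}(2N)\log(2Q).$$
Taking logarithms shows that $\log(2N)\le C\log(epQ/\eta)$. Substituting this bound proves the lemma. ∎
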